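# Large deviations of the discrepancy bandwidth: a Cauchy lower bound attained by the Laplace kernel

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider the variable bandwidth kernel estimator with a pilot bandwidth of order $n^{-1/5}$, smoothed by the Kolmogorov–Smirnov discrepancy method. Markovich stated the bound $2\exp(-2n^{1/9})$ for the probability that the selected bandwidth exceeds a multiple of $n^{-1/9}$. We show how far such a bound can be improved. For continuous symmetric unimodal kernels with exponentially bounded tails, and for every density $f$, this probability for the maximal solution has exponential rate of decay at most $\Lambda(f)$, the least relative entropy of a Cauchy law with respect to $f$. For the Laplace kernel the rate is exactly $\Lambda(f)$, with no assumption on $f$. For compactly supported kernels such as Epanechnikov's, the upper bound $\exp(-cn^{7/9})$ is proved for smooth positive non-Cauchy densities and solutions below a small constant.**

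*Index Terms*— **Discrepancy method, variable bandwidth, large deviations, Cauchy distribution, heavy tails.**

## I. Introduction

Heavy-tailed data, such as sizes and durations in Web traffic, are dense in the body of the distribution and sparse in its tail. It is therefore natural to give each observation its own window.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, distribution function $F$ and empirical distribution function $F_n$. For a kernel $K$ put $K_s(z)=K(z/s)/s$. From the pilot estimate

$$p(x)=\frac1n\sum_{i=1}^nK_b(x-X_i),\qquad b=c_*n^{-1/5},\tag{1}$$

the square root law [1], [2] builds the estimator

$$\widetilde f^A(x)=\frac1n\sum_{i=1}^nK_{s(X_i)}(x-X_i),\qquad s(y)=\frac{h}{\sqrt{p(y)}}.\tag{2}$$

Let $F^A_h$ be its distribution function. Markovich [3] selects $h$ from the discrepancy equation

$$D_n(h):=\sup_x|F_n(x)-F^A_h(x)|=\delta n^{-1/2}.\tag{3}$$

The constants $c_*,\delta>0$ are arbitrary and fixed, and $h_*$ denotes the maximal solution of (3).

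The bias theorem of [3] rests on the inequality

$$\mathbb P\{h_*>\rho n^{-1/9}\}\le 2\exp(-2n^{1/9}),\tag{4}$$

stated there for every solution and a certain constant $\rho$. The mean squared error $n^{-8/9}$ is then derived on condition that $h_*$ has the order $n^{-1/9}$. In [3] the kernel is required to be both positive and of order four, and these requirements are incompatible. We keep non-negativity, which is the setting of the square root law and of the data analysis in [3].

We ask for the true size of the probability in (4). For the Laplace kernel $K(t)=e^{-|t|}/2$, every density $f$ and every $\rho>0$, we prove

$$\lim_{n\to\infty}\frac1n\ln\mathbb P\{h_*\ge\rho n^{-1/9}\}=-\inf_{f_0\ \mathrm{Cauchy}}\int f_0\ln\frac{f_0}{f}.\tag{5}$$

The lower bound in (5) also holds for the normal and Epanechnikov kernels. The upper bound comes from a deterministic rigidity theorem: the only continuous limit laws of samples that admit so large a bandwidth are the Cauchy laws.

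Section II reviews earlier work and explains the role of the Cauchy family. Section III states the theorems, and Section IV evaluates the rate for heavy-tailed models. The proofs are in the Appendices.

## II. Discrepancy method and the Cauchy family

The discrepancy method was applied to density estimates in [4], [5]. For a fixed bandwidth, the typical order of the selected value is well understood [6], [7], [8]. With a kernel of order $m$ and a smooth density it is almost surely $O((\ln\ln n/n)^{1/(2m)})$ [8, Theorem 3.1]. Variable bandwidths were treated in [9], [3], where (4) is derived from the exponential bound for $\sup|F_n-F|$. We know of no sharper deviation bound for (2), and of no lower bound.

One difficulty is that (2) is not local, since remote observations have wide windows [10]. This is usually avoided by truncating the estimator [11], [12]. We work with (2) as it stands. Moreover, on an exponentially rare event the pilot need not be close to $f$.

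Call $h$ *accepted* if $D_n(h)\le\delta n^{-1/2}$. For a symmetric probability kernel and distinct observations, $D_n$ is continuous and tends to $1/(2n)$ as $h\to0$. Its lower limit as $h\to\infty$ is at least $1/2$. Hence, for large $n$, $h_*$ is the largest accepted value.

The leading bias term of the square root law is proportional to $(1/f)^{(4)}$ [2], [13]. It vanishes for the Cauchy densities

$$f_0(x)=\frac{\sigma}{\pi(\sigma^2+(x-\mu)^2)}.$$

We need an exact form of this observation. Let $X=\mu+\sigma\tan\phi$ with $\phi$ uniform on $(-\pi/2,\pi/2)$, so that $X$ has density $f_0$. Write $x=\mu+\sigma\tan\psi$ and $\kappa=t\sqrt{\pi/\sigma}$. If $|\kappa|<1$, then

$$X+tf_0(X)^{-1/2}=\mu+\sigma(\sin\phi+\kappa)/\cos\phi$$

increases in $\phi$ and equals $x$ at $\phi=\psi-\arcsin(\kappa\cos\psi)$. Therefore

$$\mathbb P\{X+tf_0(X)^{-1/2}\le x\}-\mathbb P\{X\le x\}=-\pi^{-1}\arcsin(\kappa\cos\psi),\tag{6}$$

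which is odd in $t$.

Let $H(G|F)$ denote relative entropy, and let $\Lambda(f)$ be its infimum over Cauchy laws $G$. The entropy of $f_0$ is $\ln(4\pi\sigma)$, so

$$e^{-\Lambda(f)}=\sup_{\mu,\sigma}\,4\pi\sigma\exp\int f_0\ln f.\tag{7}$$

The level sets of $H(\cdot|F)$ are weakly compact, and a continuous limit of Cauchy laws is Cauchy. Hence $\Lambda(f)=0$ only if $f$ is Cauchy. Also, $\Lambda(f)<\infty$ if and only if Krein's condition holds:

$$\int\frac{\ln f(x)}{1+x^2}\,dx>-\infty.\tag{8}$$

## III. Large deviations of the bandwidth

Throughout, $\rho>0$ is arbitrary and the kernel satisfies the following condition.

**(K)** $K$ is a continuous symmetric probability density, non-increasing on $[0,\infty)$, and $K(t)\le Ce^{-c|t|}$ for some $c,C>0$.

*Theorem 1:* Assume (K) and let $\alpha>1/10$. For every density $f$,

$$\liminf_{n\to\infty}\frac1n\ln\mathbb P\{\rho n^{-\alpha}\text{ is accepted}\}\ge-\Lambda(f).$$

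If $f$ is Cauchy, this probability tends to $1$. Both statements therefore hold for $\mathbb P\{h_*\ge\rho n^{-\alpha}\}$ as well.

*Remark 1:* Thus, under (K), inequality (4) fails for Cauchy data. For a density satisfying (8), its exponent $n^{1/9}$ cannot be raised beyond the order $n$.

*Theorem 2:* Let $K$ be the Laplace kernel and $\alpha<1/8$. Along a sequence $n\to\infty$, take arbitrary configurations of $n$ points, each of which accepts some $h=h(n)\ge\rho n^{-\alpha}$. If $F_n$ converges weakly to a continuous distribution function $G$, then $h\to0$ and $G$ is Cauchy.

*Theorem 3:* Let $K$ be the Laplace kernel and $\alpha<1/8$. For every density $f$,

$$\limsup_{n\to\infty}\frac1n\ln\mathbb P\{h_*\ge\rho n^{-\alpha}\}\le-\Lambda(f).$$

*Corollary 1:* Let $K$ be the Laplace kernel and $1/10<\alpha<1/8$. For every density $f$,

$$n^{-1}\ln\mathbb P\{h_*\ge\rho n^{-\alpha}\}\to-\Lambda(f).$$

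In particular, (5) holds. If (8) holds and $O$ is a weakly open set containing the Cauchy laws that attain $\Lambda(f)$, then $\mathbb P\{F_n\in O\mid h_*\ge\rho n^{-\alpha}\}\to1$.

The last theorem covers Epanechnikov's kernel, which is used for the Web data in [3].

*Theorem 4:* Let $K$ satisfy (K), vanish outside $[-1,1]$, and be absolutely continuous with $K'$ of bounded variation. Let $f$ be positive and $C^4$ near some point at which $(1/f)^{(4)}>0$. If $1/10<\alpha<1/8$, there are $h_0,c>0$ such that for large $n$

$$\mathbb P\{\text{some }h\in[\rho n^{-\alpha},h_0]\text{ is accepted}\}\le\exp(-cn^{1-2\alpha}).$$

*Remark 2:* Every non-Cauchy density that is positive and $C^4$ on $\mathbb R$ has such a point. Indeed, if $(1/f)''$ is concave and $1/f>0$ on $\mathbb R$, then $(1/f)''$ is constant.

*Remark 3:* For $\alpha=1/9$ and under (8), the exponent for the event in Theorem 4 lies between the orders $n^{7/9}$ and $n$. We do not determine it exactly for kernels other than Laplace's.

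## IV. Application to heavy-tailed models

In this section $K$ is the Laplace kernel and $P_n=\mathbb P\{h_*\ge\rho n^{-1/9}\}$.

Consider the Student density $f(x)=k_\nu(1+x^2)^{-(\nu+1)/2}$, with tail index $\gamma=1/\nu$ and

$$k_\nu=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}.$$

Poisson's formula gives $\int f_0(x)\ln(1+x^2)\,dx=\ln(\mu^2+(1+\sigma)^2)$. The supremum in (7) is reached at $\mu=0$, $\sigma=\gamma$, and

$$P_n^{1/n}\to\frac{4\pi k_\nu\nu^\nu}{(\nu+1)^{\nu+1}}.\tag{9}$$

TABLE I. THE LIMIT (9) FOR STUDENT DENSITIES

| $\gamma$ | $1$ | $1/2$ | $1/3$ | $1/5$ |
|---|---|---|---|---|
| $\lim P_n^{1/n}$ | $1$ | $8\pi/27$ | $27/32$ | $3125/4374$ |

For $f(x)\propto\exp(-|x|^\kappa)$, condition (8) holds exactly in the heavy-tailed range $0<\kappa<1$, where $P_n$ decays exponentially. For $\kappa\ge1$ it decays faster than any exponential. The latter is also true of every density on a half-line, including the Pareto model of [3].

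## Appendix I. Proof of Theorem 1

In all proofs $c,C$ are positive constants that may change from line to line. Distribution functions are identified with measures.

*Proof:* Fix a Cauchy law $F_0$ with density $f_0$. Put $h=\rho n^{-\alpha}$, $\bar y=1+|y|$ and $\xi=n^{-1}\ln^2n$. Let $E_n$ be the event that

$$|F_n(I)-F_0(I)|\le\sqrt{\xi F_0(I)}+\xi\quad\text{for all intervals }I.\tag{10}$$

Under $F_0$ its probability tends to $1$. This follows from Bernstein's inequality for intervals whose ends are quantiles of orders $j/n$, and from monotonicity. We show that $D_n(h)=o(n^{-1/2})$ uniformly on $E_n$.

We have $K_b(z)=b^{-1}\int_0^\infty 1\{|z|\le bt\}\,|dK(t)|$ and

$$f_0(y+z)+|f_0''(y+z)|\le Cf_0(y)(1+z^2).$$

So (10) gives $|p-f_0|\le C(b^2f_0+\zeta\sqrt{f_0}+\zeta^2)$, where $\zeta=\sqrt{\xi/b}\asymp n^{-2/5}\ln n$. Hence, for a small $c_0>0$,

$$|p(y)/f_0(y)-1|\le C\zeta\bar y\le1/2\qquad\text{if }\bar y\le c_0/\zeta.\tag{11}$$

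At the remaining sample points, $p\ge K(0)/(nb)\ge cf_0/\ln^2n$. Thus, at all sample points, both $s(y)$ and $S(y)=hf_0(y)^{-1/2}$ are at most $Ch\bar y\ln n$.

With $\Psi(t)=\int_{-\infty}^tK-1\{t\ge0\}$,

$$F^A_h(x)-F_n(x)=\int\Psi\big((x-y)/s(y)\big)F_n(dy).$$

Put $\eta=h\ln^3n$ and $I_x=[x-\eta\bar x,x+\eta\bar x]$. Outside $I_x$ we have $|x-y|\ge\eta\bar y/2$, so the integrand is $O(e^{-c\ln^2n})$ with either window. Moreover, $F_0(I_x)\le C\eta/\bar x$ and $F_n(I_x)\le C(\eta/\bar x+\xi)$. If $\bar x>c_0/(2\zeta)$, the integral is therefore $O(\eta\zeta+\xi)$.

For the other $x$ we make two replacements on $I_x$.

1. Replace $s$ by $S$. Since $|t|K(t)$ is bounded, (11) bounds the error by $C\zeta\bar xF_n(I_x)\le C(\eta\zeta+\xi)$.
2. Replace $F_n$ by $F_0$. The function $(x-y)/S(y)$ has at most one critical point in $y$, so the integrand has variation at most $3$. By (10), the error is $O(\sqrt{\xi\eta}+\xi)$.

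Up to a negligible term, what remains is $\mathbb P\{X+S(X)T\le x\}-F_0(x)$, where $X\sim f_0$ and $T\sim K$ are independent. By (6) and the symmetry of $T$, its modulus is at most $\mathbb P\{|T|\ge c/h\}$. All these terms are $o(n^{-1/2})$, because $\eta\zeta\asymp n^{-\alpha-2/5}\ln^4n$ and $\alpha>1/10$.

So $h$ is accepted on $E_n$ for large $n$, which settles the Cauchy case. For general $f$ with $H=H(F_0|F)<\infty$, and for $\epsilon>0$,

$$\mathbb P_F(E_n)\ge e^{-n(H+\epsilon)}\,\mathbb P_{F_0}\Big(E_n\cap\Big\{\sum_i\ln\frac{f_0}{f}(X_i)\le n(H+\epsilon)\Big\}\Big).$$

The last probability tends to $1$ by the law of large numbers. Let $\epsilon\to0$ and take the infimum of $H$ over $F_0$. ■

## Appendix II. Proof of Theorem 2

*Proof:* We show that $1/p$ converges to a positive polynomial with a concave second derivative. All quantities depend on $n$, and we pass to subsequences freely. Bounds on derivatives hold almost everywhere. After increasing $\alpha$ slightly, we may assume $h\ge n^{-\alpha}$.

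**Notation and identities.** Put

$$\ell=\ln p,\qquad u=s^2,\qquad q=1/u,\qquad\theta(dy)=F_n(dy)/p(y).$$

With $z=x-y$, define the function of $x$

$$\langle\psi\rangle=\int\psi\,K_{s(y)}(z)\,\theta(dy).$$

Inside the brackets, $s,u,q$ are evaluated at $y$. Let $g=\langle q\rangle=\widetilde f^A/h^2$, $v=\langle1\rangle$ and $w=\langle u\rangle$. A subscript $B$ restricts the integral to $y\in B$, and $v_r=\langle1\{s\le r\}\rangle$.

Set $\tau=\delta n^{-1/2}h^{-2}$, $R=n^{1/40}$ and $\beta=b\ln^2n$. Then

$$\tau=o(h^2),\quad\tau=o(R^{-3}),\quad\tau/b=o(R^{-2}),\quad\tau/b^2=o(h^{-2}),\quad\beta=o(h).\tag{12}$$

The Laplace kernel satisfies $K_s'(z)=-\operatorname{sgn}(z)K_s(z)/s$ and $s^2K_s''=K_s-\delta_0$, where $\delta_0$ is the unit mass at $0$. Hence $v'=(F^A_h-F_n)/h^2$ and $K_b*g-q=K_b'*v'$. Since $h$ is accepted,

$$|v'|\le\tau,\qquad|q-K_b*g|\le\tau/b,\qquad|q'-K_b*g'|\le2\tau/b^2.\tag{13}$$

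Next, $\theta=1-b^2(\ell''+\ell'^2)$ as measures, and $|\ell'|\le1/b$. So for every interval $I$

$$\theta(I)\le|I|+2b.\tag{14}$$

Since $s^{-k}K_s(z)\le C_k\max(s,|z|)^{-k-1}$, it follows that for $d\ge b$ and $k\ge1$

$$\langle s^{-k}1\{s>d\text{ or }|z|>d\}\rangle\le C_kd^{-k},\qquad\langle1\{s\le r,\ |z|>d\}\rangle\le C_k(r/d)^k.\tag{15}$$

For an interval $B$ put $Y=w_B-b^2\ell$. Inside $B$ we have $w_B''=v_B-\theta$, and so

$$Y''=Q+e,\qquad Q=v(0)-1-v_{B^c},\qquad e=v-v(0)+b^2\ell'^2.\tag{16}$$

The function $Q$ is *concave* on $B$, because $K_s$ is convex away from $0$. The Cauchy–Schwarz inequality gives

$$g\ge v_B^2/w_B.\tag{17}$$

We also use three elementary facts.

(a) As $p\le1/(2b)$, the functions $q,g,|g'|$ are at most $n$. In their convolutions with $K_b$, distances much larger than $b\ln n$ contribute less than any power of $1/n$.

(b) For a fixed bounded interval $J$, $\int_Jp\to G(J)$. So $J$ contains a point with $p\le C$. If $G(J)>0$, it contains two points, at least $c$ apart, with $p\ge c$.

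(c) A function with a concave second derivative has non-positive fourth divided differences. A uniformly bounded family of such functions on an open interval has locally bounded first three derivatives. Indeed, the mean value theorem bounds the second derivative at some point of every subinterval, and concavity does the rest.

**Step 1: $\sup_xv_{R^2}(x)\le1+o(1)$.**

Let $b\le r\le R^3$. By (13) and (15), $|v_r'|\le C/r$. By (14),

$$\int_Iv_r\le\int e^{-\operatorname{dist}(y,I)/r}\theta(dy)\le|I|+4r.$$

Taking $|I|=r$ gives $v_r\le C$.

Fix $L>1$ and take any $x$. By the pigeonhole principle there is $r\in[R^2,R^3/L]$ for which $T=v_{Lr}-v_r$ satisfies $T(x)\le C_L/\ln n$. Since $|T'|\le T/r$, we have $T=o(1)$ on $I=[x,x+\sqrt L\,r]$. So on $I$

$$v_r=v_{Lr}-T\ge v_{R^2}(x)-C/\sqrt L-o(1).$$

The mean of $v_r$ over $I$ is at most $1+4/\sqrt L$. Let $n\to\infty$ and then $L\to\infty$.

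**Step 2: one small window makes the nearby windows small.** Suppose that $\max(s(y_0),\beta)\le r=o(\lambda)$ and $\lambda\le R$. We claim that for each fixed $M$

$$v_\lambda(x)\to1,\quad s(x)=o(\lambda)\qquad\text{uniformly for }|x-y_0|\le M\lambda.\tag{18}$$

We select an almost maximal point of $q$, as in the doubling lemma of [14]. Choose $L\to\infty$ with $L^2r=o(\lambda)$, and put $d(x)=L\max(s(x),b\ln n)$. Starting at $y_0$, move from $x$ to $x'$ whenever $|x'-x|\le2d(x)$ and $q(x')>(1+1/L)q(x)$. Along the way $R^{-2}\le q\le n$, so there are $O(L\ln n)$ moves. Since $s$ decreases geometrically, their total length is $O(L^2r)=o(\lambda)$.

Let $x_0$ be the final point, $d=d(x_0)$ and $q_0=q(x_0)$. By (15),

$$g(x)\le(1+1/L)q_0v_d(x)+Cq_0/L^2\qquad\text{for }|x-x_0|\le d.$$

By (12), (13) and (a), $g(x_1)\ge(1-o(1))q_0$ at some point $x_1$ of this interval. Hence $v_\lambda(x_1)\ge1-o(1)$.

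By Step 1, $T=v_{R^2}-v_\lambda$ is $o(1)$ at $x_1$. Since $|T'|\le T/\lambda$ and $|v_{R^2}'|\le C/R^2$, the first claim of (18) follows. Now $g\ge v_\lambda/\lambda^2$ and (13) give $s\le(1+o(1))\lambda$. Replacing $\lambda$ by $\epsilon\lambda$ gives the second claim.

**Step 3: $h\to0$.**

Let $p^*=\max p$, so that $p^*\ge c$ by (b). From $\widetilde f^A\le\sqrt{p^*}/(2h)$ and (13) we get $h\sqrt{p^*}\le C$. Suppose $h\ge c$. Then $h\asymp1$, $p^*\asymp1$ and $s\ge c$. Therefore $g\le C$, $|g'|\le Cg$ and $\sup|q-g|\to0$.

For this step, move the origin to a maximum of $q$. Then $g$ and $q$ converge locally uniformly to a positive integrable function $g_\infty$, and $\theta=(g\,dy-v'')/q$ converges vaguely to Lebesgue measure. At $x=0$, Step 1 and (15) give

$$\langle(q(0)-q)1\{s\le R^2\}\rangle=q(0)v_{R^2}(0)-g(0)+o(1)\le o(1).$$

The integrand is non-negative, so $g_\infty$ is constant. This contradicts its integrability.

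Put $a=h^2+\beta^2/h^2$. Since $h\to0$ and $\alpha<1/8$, for large $n$

$$\max(h^2,\beta)\le a\le2h^{6/5},\qquad b^2a^4=o(h^8).\tag{19}$$

**Step 4: a rough bound for the pilot term.** If $u\le\sigma^2\le R^2$ on $B$, then

$$\int_Bb^2\ell'^2\le Ca+C|B|\tau^2\sigma^4/b^2.\tag{20}$$

To see this, note that for some $c>0$ and all large $n$ the following holds: if $\beta/c\le s(x)\le R$, then $s(y)>cs(x)$ for $|y-x|\le2cs(x)$. Otherwise (18) with $\lambda=s(x)$ would give $s(x)=o(s(x))$ along a subsequence.

For such $x$, (15) gives $|g'|\le Cs(x)^{-3}$ within distance $cs(x)$ of $x$. By (13) and (a), $|\ell'|=u|q'|\le C/s+2\tau u/b^2$ at $x$. Where $s<\beta/c$ we use $b|\ell'|\le1$. In both cases

$$b^2\ell'^2\le C\beta^2q+C\tau^2u^2/b^2.$$

Since $\int q=h^{-2}$, (20) follows.

**Step 5: a bound for the windows.** Fix $L_0\ge1$ with $G((-L_0,L_0))>0$, and let $m(L)=\sup_{|x|\le L}u(x)$. We claim that

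$$m(L)\le CaL^{10}\qquad\text{for }L_0\le L\le R.\tag{21}$$

By (b), $s\le Ch$ at two separated points of $(-L_0,L_0)$. So (18) gives $m(L)=o(L^2)$ uniformly in this range.

Suppose that $A=\max_Lm(L)/L^{10}$ satisfies $A/a\to\infty$, and let $L$ attain the maximum. Then $L^8=o(1/b)$, so $L=o(R)$. Put $\sigma^2=m(L)$ and $B=[-3L,3L]$. On $B$ we have

$$u\le3^{10}\sigma^2,\qquad w_B\le C\sigma^2,\qquad b^2|\ell|\le Cb^2\ln n=o(h^2).$$

By (12), (13) and (20),

$$L\int_B|e|\le C(\tau L^3+aL+L^2\tau^2\sigma^4/b^2)=o(\sigma^2).$$

By (16) and (c), $w_B(Lt)/\sigma^2$ converges locally uniformly on $(-3,3)$ to a function $U\ge0$ with $U''$ concave.

On $[-2L,2L]$, (15) gives $v_B\ge v_{\epsilon L}-C\epsilon$, so $v_B\ge1-o(1)$ by (18). If $U\equiv0$, then (17) and (13) give $\sigma^2q\to\infty$ uniformly on $[-L,L]$, contrary to the definition of $\sigma$. It remains to show that $U\equiv0$ nevertheless.

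*Suppose $L$ is bounded.* At the two points above, $s\le Ch=o(\sigma)$, so $v_{\epsilon\sigma}\to1$ by (18). By Step 1, at these points

$$w_B\le\epsilon^2\sigma^2v_{\epsilon\sigma}+3^{10}\sigma^2(v_{R^2}-v_{\epsilon\sigma})\le(\epsilon^2+o(1))\sigma^2.$$

So $U$ has two distinct zeros $t_1,t_2$, and both are double. Then $U(t)/((t-t_1)^2(t-t_2)^2)$ is a fourth divided difference, and $U\le0$.

*Suppose $L\to\infty$.* Fix $0<|t|<1$. The points $|y|\le2|t|L$ contribute at most $(1+o(1))(2t)^{10}\sigma^2$ to $w_B(Lt)$. The others contribute $o(\sigma^2)$ by (15), as $\sigma=o(L)$. Thus $U(t)\le(2t)^{10}$. By (c), outside $[0,3\epsilon]$ the function $U$ lies below its cubic interpolant at $0,\epsilon,2\epsilon,3\epsilon$. This interpolant tends to $0$ with $\epsilon$, so again $U\le0$.

This proves (21).

**Step 6: a fixed interval.** From now on fix $M\ge L_0$, let $B=[-4M,4M]$, and write $w$ for $w_B$. Constants may depend on $M$.

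By (21) and (20), $u,w,|Y|\le Ca$ on $B$ and $\int_B|e|\le Ca$. Also $b^2|\ell|=o(h^2)$ on $B$, and $b^2|\ell'|\le b\le a$. By (16) and (c), $Y',Q,Q'$ are $O(a)$ on $[-3M,3M]$. Since $v_B=1+Q+v-v(0)$,

$$|w'|+|v_B-1|+|v_B'|\le Ca\qquad\text{on }[-3M,3M].\tag{22}$$

On this interval, $Q$ is within $o(h^2)$ of a polynomial of degree at most $32$. Indeed, let $L_1=a^{-1/16}\le R$. The points $4M<|y|\le L_1$ have $s\le Ca^{3/16}$ by (21), so they contribute $o(h^2)$ to $v_{B^c}$ by (15) and (19). By (15), the contribution of $|y|>L_1$ has 33rd derivative $O(L_1^{-33})=o(h^2)$.

**Step 7: comparison of $u$ and $w$.**

Let $|y|\le5M/2$. Within distance $\beta$ of $y$ we have $w\le W:=w(y)+Ca^2$. By (17), (22) and (13), $q(y)\ge(1-Ca)/W-\tau/b$. As $W\le Ca$, this gives $u(y)\le w(y)+Ca^2$. Using (22), and $u\le Ca$ for the other $y\in B$, we get

$$u(y)\le w(x)+Ca(a+|x-y|)\qquad\text{for }|x|\le2M,\ y\in B.\tag{23}$$

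Let $|x|\le2M$ and $\omega^2:=w(x)\ge ah$, so that $a=o(\omega)$. For $y\in B$ with $|z|>\omega$, (23) gives $s^2\le C\omega|z|$. Since $s^{-j}K_s(z)\le C_Ns^N|z|^{-N-j-1}$ for all $N\ge0$, (14) yields

$$\langle|z|^ks^{-j}1\{|z|>\omega\}\rangle_B\le C_{j,k}\,\omega^{k-j}\qquad(j,k\ge0).\tag{24}$$

By (23) and (24), $\langle(u-w(x))_+\rangle_B\le Ca\omega$. Also $\langle u-w(x)\rangle_B=w(x)(1-v_B(x))=O(a\omega)$. Hence

$$\langle|u-w(x)|\rangle_B\le Ca\omega.\tag{25}$$

Together with (15), this gives $v_{\omega/2}(x)\le Ca/\omega+C\omega\to0$. By (18), $s(x)=o(\omega)$ is then impossible along any subsequence. So $u\ge cw$ wherever $w\ge ah$ and $|x|\le2M$.

Put $Z=Y/h^2$ and $\Pi=Q/h^2$. From the last bound, (23) and (16), uniformly on $[-2M,2M]$,

$$1/p-o(1)\le Z\le C/p+o(1),\qquad Z''\ge\Pi-o(1).\tag{26}$$

**Step 8: a differential equation.** For each fixed $N>1$ we claim that, uniformly on $\{|x|\le M,\ 1/N\le Z\le N\}$,

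$$Z=1/p+o(1),\qquad Z''=\Pi+o(1)(1+Z'^2).\tag{27}$$

Let $x_0$ be a point of this set and $u_0=u(x_0)$. Take $\lambda=\epsilon h^2/a$ with a small fixed $\epsilon$, so that $h=o(\lambda)$. By (22) and Step 7, $u\asymp w\asymp h^2$ within $3\lambda$ of $x_0$. For $|x-x_0|\le2\lambda$, (24) therefore gives $\langle|z|^ks^{-j}\rangle_B\le Ch^{k-j}$.

For these $x$ consider the identity

$$w(x)g_B'(x)-v_B'(x)=\langle\operatorname{sgn}(z)s^{-3}(u-w(x))\rangle_B.$$

The part $|z|\le\lambda$ is $O(a/h^2)$ by (25). The rest is at most $\langle(s^{-1}+w(x)s^{-3})|z|\rangle_B/\lambda=O(a/h^2)$. Also $g'_{B^c}=O(1)$ by (15). So $|g'|\le Ca/h^4$, and (12), (13) and (a) give $|u'|\le Ca$ within $\lambda$ of $x_0$.

Combining this with (23), we obtain $|u(y)-u_0|\le Ca|y-x_0|$ on all of $B$. Hence $w(x_0)=u_0v_B(x_0)+O(ah)$, which proves the first part of (27).

For $|x-x_0|\le h$ the same bound gives

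$$w'-2u_0v_B'+u_0^2g_B'=-\langle\operatorname{sgn}(z)s^{-3}(u-u_0)^2\rangle_B=O(a^2/h).$$

On this interval $|\ell'|\le Ca/h^2$, so $b^2|\ell'|\le Ca^2$ and $|Y''|\le Ca$. Thus $w'(x)=Y'(x_0)+O(ah)$. Since $a\ge h^2$, it follows that $u_0^2g'(x)=-Y'(x_0)+O(a^2/h)$. By (12), (13) and (a),

$$u'(x_0)=Y'(x_0)+O(a^2/h)+o(h^2).$$

Therefore, at $x_0$,

$$\frac{b^2\ell'^2}{h^2}\le C\frac{b^2}{h^2}(1+Z'^2)+C\frac{b^2a^4}{h^8}.$$

By (16) and (19), this proves (27).

**Step 9: $\Pi$ is bounded on $[-M,M]$.**

Otherwise, by Step 6, $\Pi/\sup_{[-M,M]}|\Pi|$ converges to a non-zero polynomial. Since $G$ has no atoms, some point of its support in $(-M,M)$ is not a zero of this polynomial. On a small interval $J$ centred there, $\Pi$ tends uniformly to $+\infty$ or to $-\infty$.

*Suppose $\Pi\to+\infty$.* By (b) and (26), $Z\le C$ at two separated points of $J$. Then $Z\to-\infty$ at their midpoint, contrary to (26).

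*Suppose $\Pi\to-\infty$.* Let $J'$ be the middle half of $J$. We first show that $p$ is bounded on $J'$. By (b), there are points $x_\pm\in J$, one on each side of $J'$, with $p(x_\pm)\le C$. By (22) and (26), $p\le C'$ within distance $\lambda=ch^2/a$ of them.

Assume that the maximum of $p$ on $[x_-,x_+]$, attained at $x^*$, exceeds $C'$. Then $x^*$ is more than $\lambda$ away from both ends. Let $|x-x^*|\le\beta$. Points with $q>q(x^*)$ have $|z|>\lambda/2$ and $s\le Ch$. By (15) and (19), they contribute $O(h^{-2}(a/h)^k)=o(1)$ to $g(x)$ when $k$ is large. Points outside $B$ contribute $O(1)$. So $g(x)\le q(x^*)v_B(x)+C$, and (13) gives

$$q(x^*)\le q(x^*)+p(x^*)\big(\sup_J\Pi+o(1)\big)+C.$$

This is impossible. Hence $p\le C'$, and so $Z\ge c$, on $J'$.

By (b) and (26), $Z(x_1)\le C$ at a point $x_1$ of the middle half of $J'$. Move from $x_1$ in a direction in which the derivative of $Z$ is non-positive. While $Z\le C+1$, (27) shows that

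$$(e^{-Z})''=e^{-Z}(Z'^2-Z'')\to+\infty$$

uniformly. So $Z$ keeps decreasing up to the end of $J'$, and $e^{-Z}\to\infty$ there. This contradicts $Z\ge c$.

**Step 10: conclusion.**

By Steps 6 and 9, $\Pi$ converges uniformly on $[-M,M]$ to a polynomial $\Pi_\infty$ that is concave there. In particular $Z''\ge-C$.

By (b) and (26), $Z\le C$ at two separated points. So $Z$ is bounded between them, and $Z'$ is bounded on the middle third of that interval. By (b), this third contains a point $x_0$ with $Z(x_0)\ge c$. We may assume that $x_0$, $Z(x_0)$ and $Z'(x_0)$ converge. Let $U$ be the polynomial with $U''=\Pi_\infty$ and these limiting initial data.

Take a compact interval in $[-M,M]$ around $\lim x_0$ on which $U>0$. As long as $|Z-U|\le\frac12\min U$ and $|Z'-U'|\le1$, (27) gives $Z''-U''=o(1)$. Integrating from $x_0$ shows that these inequalities persist on the whole interval. So $Z\to U$ and $p\to1/U$ uniformly on it.

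Since $\int p=1$ and $1/U$ is not integrable near a zero of $U$, we have $U>0$ on $[-M,M]$. Thus $G$ has density $1/U$ there.

The polynomials obtained for different $M$ coincide. Hence $U>0$ and $U^{(4)}\le0$ on $\mathbb R$, which forces $\deg U\le2$. As $\int1/U=1$, the law $G$ is Cauchy. ■

## Appendix III. Proof of Theorem 3 and Corollary 1

*Proof:* Sanov's theorem [15, Section 6.2] states that $H(\cdot|F)$ has weakly compact level sets, and that for every weakly closed set $\mathcal C$ of probability laws

$$\limsup_n n^{-1}\ln\mathbb P\{F_n\in\mathcal C\}\le-\inf_{G\in\mathcal C}H(G|F).$$

Let $\mathcal C_m$ be the closure of the set of empirical laws of all configurations of any size $n\ge m$ that accept some $h\ge\rho n^{-\alpha}$. The upper limit in Theorem 3 is at most $-\inf_{\mathcal C_m}H$ for every $m$. By compactness, these infima increase to the infimum over $\bigcap_m\mathcal C_m$.

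A law in this intersection with $H(G|F)<\infty$ is continuous, so it is Cauchy by Theorem 2. This proves Theorem 3. Together with Theorem 1, it gives the limit in Corollary 1.

Now apply the same argument to $\mathcal C_m\setminus O$. The limiting infimum is either infinite or attained at a Cauchy law outside $O$, so it exceeds $\Lambda(f)$. Dividing by the lower bound of Theorem 1 gives the conditional statement. ■

## Appendix IV. Proof of Theorem 4

*Proof:* Take a small compact interval $J$ around the given point. Choose a smooth $\varphi\ge0$, supported in $J$, with $\kappa=\int\varphi^{(4)}/f>0$.

Cover the $b$-neighbourhood of $J$ by consecutive cells of length $b$. Let $V_j$ be the supremum of $|F_n(I)-F(I)|$ over the subintervals of cell $j$, and let $V=(\sum_jV_j^2)^{1/2}$. Doob's inequality for the empirical process gives $\mathbb EV_j^2\le Cb/n$, so $\mathbb EV\le Cn^{-1/2}$.

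The variable $V$ is the supremum of $\int\psi\,d(F_n-F)$ over the functions $\psi=\sum_ja_j1_{I_j}$, where $I_j$ is a subinterval of cell $j$ and $\sum_ja_j^2\le1$. These functions are bounded by $1$ and have variance at most $\sigma^2=Cb$. For such a supremum, Talagrand's inequality in the form of [16] gives

$$\mathbb P\{V\ge\mathbb EV+t\}\le\exp\big(-cnt^2/(\sigma^2+\mathbb EV+t)\big).$$

Fix $\epsilon>0$. Since $n^{-1/2}\ll\sqrt b\,n^{-\alpha}\ll b$, we have $V\le\epsilon\sqrt b\,\rho n^{-\alpha}$ outside an event of probability at most $\exp(-c_\epsilon n^{1-2\alpha})$. Assume this bound, and let $\rho n^{-\alpha}\le h\le h_0$.

Let $V(x)$ be the sum of $V_j$ over the cells that meet $[x-b,x+b]$. On $J$,

$$|p-f|\le C(b^2+V(x)/b)=o(1),$$
$$|p'|\le C(1+V(x)/b^2),\qquad|F_n-K_b*F_n|\le C(b^2+V(x)),$$

where $K_b*F_n$ is the distribution function of $p$. Since $\int\varphi''=0$, integration by parts gives

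$$\Big|\int\frac{\varphi''}{p}\,dF_n\Big|=\Big|\int\frac{\varphi''}{p}\,d(F_n-K_b*F_n)\Big|\le C\int_J\Big(b+\frac{V(x)}b\Big)^2dx\le C(b^2+\epsilon^2h^2).$$

Also $\sum_jV_j\le CV/\sqrt b\to0$, so $\int\varphi^{(4)}p^{-2}dF_n\to\kappa$.

Observations outside $J$ contribute non-negatively to $\int\varphi\,d(F^A_h-F_n)$. For those in $J$ we use Taylor's formula. With $\mu_4=\int t^4K(t)\,dt$,

$$\|\varphi'\|_1D_n(h)\ge\int\varphi\,d(F^A_h-F_n)\ge h^4\Big(\frac{\mu_4\kappa}{24}-C\epsilon^2-Ch_0^2-o(1)\Big).$$

Choose $\epsilon$ and $h_0$ small. Since $\alpha<1/8$, we get $D_n(h)\ge ch^4>\delta n^{-1/2}$ for large $n$, simultaneously for all such $h$. ■
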